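# Individually Fair k-Median and k-Means at Radius Factor Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In individually fair clustering, at most $k$ facilities may be opened, every client has its own service radius, and the cost is the sum of the $p$-th powers of the service distances. For every fixed integer $p\ge1$ and fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm for feasible instances with arbitrary radii in a general metric. It opens at most $k$ facilities and serves each client within three times its radius. With high probability, its cost is at most $(3^p+1)/2+\varepsilon$ times the strictly fair optimum.

The cost factor is $2+\varepsilon$ for $k$-median and $5+\varepsilon$ for $k$-means. The previous factors at this radius were $7.081+\varepsilon$ and $256+\varepsilon$. When the candidate facilities may differ from the clients, the radius factor cannot be lowered unless $\mathrm{NP}=\mathrm{RP}$. We do not prove that the cost factors are optimal.

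## 1 Introduction

The metric $k$-median problem asks for $k$ facilities that minimize the total distance from the clients to their nearest open facility. Squaring the distances gives $k$-means. Cohen-Addad et al. [6] obtained a $(2+\varepsilon)$-approximation for $k$-median, and Byrka et al. [4] obtained $(3^p+1)/2+\varepsilon$ for $p$-th powers. A recent preprint [14] reaches $1+2/e+\varepsilon$ for $k$-median, matching the hardness bound [9].

These objectives promise nothing to a particular client. Individual fairness, introduced by Jung, Kannan, and Lutz [10], asks that each client have an open facility within a radius of its own. Dabas, Khuller, and Maiti [7] recently determined how far these radii must be relaxed in facility location. Every radius factor below three retains Set Cover hardness, whereas factor three permits cost factor $1.725$. Their lower bound also refutes the subroutine on which Liu, Xu, and Zhang [13] based a claimed cost factor of four for individually fair $k$-median.

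The algorithm of [7] multiplies all fractional openings by $1.725$, which a hard bound of $k$ facilities forbids. Under that bound, the best known cost factor at radius three is $7.081+\varepsilon$, inherited from matroid median [16]. We lower it to $2+\varepsilon$.

### 1.1 Problem definition and our results

An instance consists of facilities $F$ and clients $C\neq\varnothing$ in a finite rational metric $d$, radii $R_j\ge0$, and an integer $k$. The sets $F$ and $C$ may coincide. Fix an integer $p\geq1$ and put $\operatorname{cost}(S)=\sum_{j\in C}d(j,S)^p$.

**Definition 1 (Individually fair clustering).** A set $S\subseteq F$ is *strictly fair* if $|S|\le k$ and $d(j,S)\le R_j$ for all $j$. The instance is *feasible* if such a set exists, and $\mathrm{OPT}$ is the least cost of one.

**Definition 2 (Bicriteria approximation).** A $(\rho,\beta)$-approximation is a set $S$ with
$$|S|\le k,\qquad \operatorname{cost}(S)\le\rho\,\mathrm{OPT},\qquad d(j,S)\le\beta R_j\quad(j\in C).$$

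**Theorem 3.** Fix an integer $p\ge1$ and $\varepsilon>0$. On every feasible instance, a randomized polynomial-time algorithm returns a $\big(\tfrac{3^p+1}{2}+\varepsilon,\,3\big)$-approximation with high probability. The bounds on $|S|$ and on the radii hold in every outcome.

Our starting point is the iterative rounding of Byrka et al. [4]. It repeatedly opens a random facility and closes the facilities that count it among their nearest unit of fractional opening. It opens $k$ facilities in expectation. We observe that it also has radius factor three, because the first closure in a client's ball is caused by a nearby opening.

The difficulty is to open at most $k$ facilities. In [4], the LP solution is first discretized, and a constant surplus is removed at the end by the reduction of Li and Svensson [12]. Neither step is designed to respect radii. Discretization can leave a client's ball with less than one unit of opening, and each surplus facility may be the only one close enough to some client.

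We instead change the speeds of moves that are individually safe for the radii. There are three ingredients.

1. Moves that decrease the total opening run slightly faster. A similar bias appears in [4]. We analyze it by an exponential supermartingale, which needs no discretization.
2. Until a constant reserve below $k$ has accumulated, large increases are vetoed and large decreases are accelerated. The expected number of these interventions is constant. A sparsification in the style of [12, 11] makes each one cheap, so no facility has to be deleted afterward.
3. A small bias can compound when almost all of a client's fractional service is extremely close to it. We arrange that such nearby facilities close in large groups. The groups are chosen from the balls of clients still waiting for service, which keeps the radius factor at exactly three.

### 1.2 Related work and comparison

Guarantees are listed as (cost, radius). For individually fair $k$-median in general metrics, Mahabadi and Vakilian [15] obtained $(84,7)$, and Chakrabarty and Negahbani [5] obtained $(8,8)$. The closest earlier result is that of Vakilian and Yalçıner [16], who reduce the problem to clustering under a matroid constraint.

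| Objective | Vakilian and Yalçıner | Theorem 3 |
|---|---|---|
| $k$-median | $(7.081+\varepsilon,\ 3)$ | $(2+\varepsilon,\ 3)$ |
| $k$-means | $(256+\varepsilon,\ 3)$ | $(5+\varepsilon,\ 3)$ |
| $p$-th powers | $(16^p+\varepsilon,\ 3)$ | $((3^p+1)/2+\varepsilon,\ 3)$ |

Theorem 3 also improves the guarantees for a common radius surveyed in [7]. These include $(8,4)$ by Alamdari and Shmoys [1] and $(3+\varepsilon,7)$ by Chi, Guo, and Jia. Better guarantees are known in metrics of fixed doubling dimension; see [7]. Bajpai and Chekuri [2] treat the more general matroid constraint, with larger factors. The recent $k$-median algorithms with factors below two [3, 14] concern the problem without radii.

### 1.3 Organization

Section 2 recalls why radius factor three is necessary. Section 3 gives the algorithm and proves Theorem 3.

## 2 Hardness below radius factor three

The following is the classical lower bound for $k$-supplier [8], included for completeness.

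**Proposition 4.** Fix $\beta<3$, and allow $F\neq C$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves radius factor $\beta$ on all feasible instances, whatever its cost.

*Proof.* Given a Set Cover instance, create a client of radius one for each element and a facility for each set. As in [7], a client and a facility are at distance one if they are incident and three otherwise. All other distinct pairs are at distance two. If a cover of size $k$ exists, the instance is feasible. Any $k$ facilities achieving radius factor $\beta$ form such a cover. ∎

## 3 Clustering with arbitrary radii

If $\mathrm{OPT}=0$, opening one facility at each distinct client location solves the problem. Assume therefore that $\mathrm{OPT}>0$. Fix a small rational $\xi\in(0,1/100]$ and put
$$\lambda=\frac{1+\xi}{1-3\xi},\qquad \alpha=\frac{1+(3\lambda)^p}{2}.$$
For a vector $y$ and a set $T$, write $y(T)=\sum_{i\in T}y_i$. Let $B(v,r)$ be the set of facilities within distance $r$ of $v$.

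### 3.1 A restricted LP and cores

Given $S_0\subseteq F$, $C_1\subseteq C$, numbers $(L_j)_{j\in C_1}$, and a number $U$, consider
$$
\begin{aligned}
\mathrm{LP}=\min\ &\textstyle\sum_{j\in C_1}\sum_i d(i,j)^p x_{ij}\\
\text{subject to }\ &y(F)\le k,\quad 0\le y\le1,\quad y_i=1&&(i\in S_0),\\
&y(B(j,R_j))\ge1&&(j\in C),\\
&\textstyle\sum_i x_{ij}=1,\quad 0\le x_{ij}\le y_i&&(j\in C_1),\\
&x_{ij}=0&&(d(i,j)>L_j),\\
&\textstyle\sum_{j\in C_1}L_j^p x_{ij}\le Uy_i&&(i\notin S_0).
\end{aligned}\tag{1}
$$
The last constraint limits the damage caused by mistreating one facility. The next lemma adapts the preprocessing of [12, 11].

**Lemma 5.** For fixed $\kappa>0$, one can list tuples $(S_0,C_1,L,U)$ in polynomial time so that, for at least one of them, (1) is feasible, $U\le\kappa\,\mathrm{OPT}$, and
$$\mathrm{LP}+\sum_{j\notin C_1}d(j,S_0)^p\le\lambda^p\,\mathrm{OPT}.$$

*Proof.* Guess $U\in[\kappa\,\mathrm{OPT}/2,\kappa\,\mathrm{OPT}]$ among polynomially many powers of two, and put $U'=U/((4/\xi)^p+2^p)$. Fix an optimum $S^*$, assign each client to a nearest facility of $S^*$, and let $d_j^*=d(j,S^*)$.

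Start with $C_1=C$, and let $S_0$ contain the facilities of $S^*$ whose clients cost more than $U'$ in total. While some $j\in C_1$ satisfies
$$|\{j'\in C_1:d(j,j')\le\xi d_j^*\}|\cdot(d_j^*)^p>U',$$
add its optimal facility to $S_0$ and remove the counted clients from $C_1$. Each removed client $j'$ has $d_{j'}^*\ge(1-\xi)d_j^*$ and $d(j',S_0)\le(1+\xi)d_j^*\le\lambda d_{j'}^*$. Each step removes optimal cost at least $(1-\xi)^pU'$. Thus $|S_0|$ and the number of steps are bounded by constants, and we can enumerate $S_0$ and the client–facility pair of each step.

For the final $C_1$, set
$$L_j=\sup\{r:\ |\{j'\in C_1:d(j,j')\le\xi r\}|\cdot r^p\le U'\}.$$
Then $L_j\ge d_j^*$. Consider the clients of $C_1$ assigned to some $o\in S^*\setminus S_0$. Those with $d_j^*\ge\xi L_j/4$ contribute at most $(4/\xi)^pU'$ to $\sum L_j^p$. Among the others, take $j$ with the largest $L_j$. All of them lie within $\xi L_j/2$ of $j$, so they contribute at most $2^pU'$. Hence $S^*$ gives a feasible solution of (1), and the cost bound follows. ∎

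Let $(x,y^*)$ be an optimal solution of (1), and discard the facilities with $y_i^*=0$. Define
$$r_j=\min\{r:y^*(B(j,r))\ge1\}\quad(j\in C),\qquad C_j^*=\sum_i x_{ij}d(i,j)^p\quad(j\in C_1).$$
We have $r_j\le R_j$, and $r_j\le L_j$ for $j\in C_1$.

Call $j\in C_1$ *concentrated* if $C_j^*<(\xi r_j/8)^p/100$. Choose a maximal family of concentrated clients $c$ whose balls $K_c=B(c,\xi r_c)$ are pairwise disjoint. These balls are the *cores*. Since $r_c>0$, each core has mass less than one.

**Lemma 6.** Every concentrated client $j$ has a core $K_c$ with
$$3r_j\le4r_c,\qquad d(j,c)\le\xi r_c/2,\qquad \sum_{i\in K_c}x_{ij}>0.99.$$

*Proof.* By maximality, some $K_c$ meets $B(j,\xi r_j)$. Then $|r_j-r_c|\le d(j,c)\le\xi(r_j+r_c)$, which gives the first inequality.

By Markov's inequality, $j$ assigns more than $0.99$ to $B(j,\xi r_j/8)$, and $c$ assigns more than $0.99$ to $B(c,\xi r_c/8)$. Both balls lie in $B(c,r_c/2)$, whose $y^*$-mass is less than one, so they intersect. Therefore $d(j,c)\le\xi(r_j+r_c)/8\le\xi r_c/2$ and $B(j,\xi r_j/8)\subseteq K_c$. ∎

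### 3.2 Neighborhoods and a randomized rounding

The rounding maintains a vector $y$, initially $y^*$. A facility is *open* if $y_i=1$, *closed* if $y_i=0$, and *fractional* otherwise. A fractional facility always has its initial value. Open and fractional facilities are *live*.

A client $j$ is *waiting* if no open facility is within $3r_j$ of it. We maintain the invariant
$$\text{if $j$ is waiting, every facility of $B(j,r_j)$ is fractional.}\tag{2}$$
In particular, $y(F)\ge1$ at all times. Order the clients by nondecreasing $r_j$, with ties broken once and for all.

**Neighborhoods.** In each state we define weights $w_{ai}$ for live $a$ and fractional $i$. They specify how strongly opening $a$ tends to close $i$.

If $i$ is in no core, list the live facilities by distance from $i$, starting with $i$. Let $w_{ai}$ be the fraction of $y_a$ contained in the first unit of mass of this list.

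For a core $K_c$, put
$$\varrho=\min\{r\ge r_c:y(B(c,r))\ge1\},\qquad I=\{a\text{ fractional}:d(a,c)<\varrho-2\xi r_c\},\qquad\delta=1-y(I).$$
The definitions of $\varrho$ and $r_c$ give $\delta>0$. The set $I$ contains all fractional members of $K_c$.

For such a member $i$, let $s(i)$ be the first waiting client $s$ with $i\in B(s,r_s)$, if there is one. Call $i$ *constrained* if $s(i)$ exists and $2r_{s(i)}<\varrho+\xi r_c$. Define
$$
T_i=\begin{cases}B(s(i),r_{s(i)}),&i\text{ constrained},\\ B(c,\varrho),&\text{otherwise},\end{cases}
\qquad
w_{ai}=\begin{cases}1,&a\in I,\\ \delta/y(T_i\setminus I),&a\in T_i\setminus I,\\0,&\text{otherwise}.\end{cases}
$$
By (2), $y(T_i)\ge1$, and hence $y(T_i\setminus I)\ge\delta$.

**Lemma 7.** Every fractional facility $i$ has the following properties.

- (a) $0\le w_{ai}\le1$, $w_{ii}=1$, and $\sum_a y_aw_{ai}=1$.
- (b) If $w_{ai}>0$ and $i\in B(j,r_j)$ for a waiting client $j$, then $d(a,i)\le2r_j$.
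- (c) If $w_{ai}>0$ and $l$ is fractional with $w_{li}<1$, then $d(a,i)\le\lambda\,d(l,i)$.

*Proof.* Part (a) holds by construction. Outside the cores, (c) follows from the ordering. So does (b), since $B(j,r_j)$ supplies a unit of mass within $2r_j$ of $i$.

Now let $i\in K_c$. In (b), the ball $B(j,r_j)$ has mass at least one both initially and now, so $\varrho\le2r_j+\xi r_c$. If $a\in I$, then $d(a,i)<\varrho-\xi r_c\le2r_j$. If $a\in T_i$, both cases of the definition give $d(a,i)\le2r_{s(i)}\le2r_j$.

For (c), every $a$ with $w_{ai}>0$ has $d(a,i)\le\varrho+\xi r_c\le(1+\xi)\varrho$. Since $l\notin I$, we have $d(l,i)\ge\varrho-3\xi r_c\ge(1-3\xi)\varrho$. ∎

**Moves.** Let $\eta\in(0,1]$ be a rational constant to be chosen later, and put
$$M=1+\frac2\eta,\qquad\gamma=\frac{\eta\xi}{8},\qquad H=\frac{2(M+1)}\gamma,\qquad\Lambda=\frac{8(M+1)}{\eta\xi}.$$
For a live facility $a$, define
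$$D_a=\sum_{i\ne a\text{ fractional}}y_iw_{ai},\qquad m_a=\max\{1,D_a/M\}.$$

Partition the facilities into *blocks*: the cores and the remaining singletons. A *move at $a$* draws one threshold, uniform in $[0,1]$, for each block. Write $t(i)$ for the threshold of the block containing $i$. The move opens $a$, if it is not already open, and closes
$$Q=\{i\ne a\text{ fractional}:t(i)<w_{ai}/m_a\}.$$

The mean of $y(Q)$ is at most $M$. We couple the blocks by standard dependent rounding so that $y(Q)\le M+1$ always. Specifically, each block has a probability vector over its possible intersections with $Q$. While two blocks are undecided, some nonzero direction on their fractional entries preserves both probability sums and the mean of $y(Q)$. Take a mean-zero random step along this line until an entry becomes integral. At most one block remains undecided, and its mass is at most one. Sample that block, and then draw each threshold conditionally on its block's outcome.

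A move changes $Z=y(F)$ by
$$J=1-y_a-y(Q)\in[-(M+1),1].$$

**The process.** It is convenient to use continuous time. Moves at $a$ have total *base rate* $y_am_a$, divided among their outcomes according to the distribution above. The *first phase* lasts until $Z\le k-\Lambda$ for the first time, and the *second phase* follows. A move is *exceptional* if it occurs in the first phase and has $|J|>\gamma$. All other moves are *ordinary*.

| Move | Rate divided by base rate | Action |
|---|---|---|
| ordinary, $J\ge0$ | $1$ | executed |
| ordinary, $J<0$ | $1+\eta$ | executed |
| exceptional, $J>\gamma$ | $1$ | vetoed, state unchanged |
| exceptional, $J<-\gamma$ | $H$ | executed |

The weights are recomputed after every move. The process stops, in either phase, when no facility is fractional. Let $S$ be the final open set.

**Lemma 8.** Invariant (2) is preserved, and $d(j,S)\le3r_j\le3R_j$ for every client.

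*Proof.* Let $j$ be waiting. Suppose a move at $a$ opens or closes a facility $i\in B(j,r_j)$. Then $w_{ai}>0$, so Lemma 7(b) gives $d(j,a)\le3r_j$, and $j$ stops waiting. At the end no facility is fractional, so (2) shows that no client waits. ∎

### 3.3 The number of open facilities

For a quantity $f$ associated with a move, write
$$\langle f\rangle=\sum_{a\text{ live}}y_am_a\,\mathbb E[f\mid\text{move at }a]$$
for its accumulation rate under the base rates. The *drift* of a function of the state is its expected rate of change under the actual rates. The state space is finite, so its expected change up to a stopping time of finite mean equals the expected integral of its drift.

**Lemma 9.** The expected number of exceptional moves is at most $N=2(\Lambda+M+1)/\gamma$. The process can be simulated in expected polynomial time, and $\Pr(|S|>k)\le2\xi$.

*Proof.* Lemma 7(a) gives $\sum_a y_aD_a=\sum_i y_i(1-y_i)$. Hence
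$$\langle J\rangle=\sum_a y_a(m_a-1)(1-y_a)\le\sum_{a:m_a>1}y_am_a.$$
If $m_a>1$, a move at $a$ has $\mathbb E[-J]\ge M-1=2/\eta$. With $J^\pm=\max\{\pm J,0\}$, it follows that
$$\langle J^+\rangle\le(1+\eta/2)\langle J^-\rangle.\tag{3}$$

If all moves were treated as ordinary, the drift of $Z$ would be nonpositive by (3). Vetoing lowers it by at least $\gamma$ times the rate of vetoed moves. Since $H\ge2(1+\eta)$, acceleration lowers it by at least $\gamma/2$ times the rate of accelerated moves. Up to the end of the first phase, $Z$ is never more than $\Lambda+M+1$ below its initial value. This proves the bound $N$.

The moves that open or close a given fractional facility have total base rate at least one. At most $|F|$ executed moves change the state, and at most $N$ moves are vetoed in expectation. The expected duration is therefore at most $|F|+N$. The total base rate is at most $2|F|$. Rejection sampling from $H$ times the base rates thus simulates the process with $O(|F|^2)$ proposals in expectation.

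It remains to bound $|S|$. For $0\le z\le\eta/8$,
$$e^z-1\le(1+\eta/8)z,\qquad1-e^{-z}\ge(1-\eta/8)z.$$
Take $\theta=1/\xi$ in the first phase and $\theta=\eta/(8(M+1))$ in the second. Every ordinary move has $\theta|J|\le\eta/8$. An accelerated move satisfies
$$H(1-e^{\theta J})\ge H(1-\eta/8)\theta\gamma\ge(1+\eta)(1-\eta/8)\theta|J|.$$
Within either phase, the drift of $e^{\theta Z}$ is consequently at most
$$\theta e^{\theta Z}\big[(1+\eta/8)\langle J^+\rangle-(1+\eta)(1-\eta/8)\langle J^-\rangle\big].$$
This is nonpositive by (3), because $(1+\eta/8)(1+\eta/2)\le(1+\eta)(1-\eta/8)$.

The final value of $Z$ is the integer $|S|$, so failure means $Z\ge k+1$. The first phase starts with $Z\le k$, and the process ends in failure during it with probability at most $e^{-1/\xi}$. The second starts with $Z\le k-\Lambda$ and fails with probability at most $e^{-\theta\Lambda}=e^{-1/\xi}$. Both bounds are at most $\xi$. ∎

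### 3.4 The connection cost

Fix $j\in C_1$, and abbreviate $x_i=x_{ij}$ and $d_i=d(i,j)$. For the analysis, maintain a set $A$, initially the fractional facilities with $x_i>0$. Put
$$u=1-x(A),\qquad V=\sum_{i\in A}x_id_i^p,\qquad b=\min\{3r_j,\ d(j,\text{open facilities})\}.$$
Following [4], we use the potential
$$\Phi=\alpha V+ub^p.$$

A move at $a\in A$ is *marked* independently with probability $x_a/y_a$. All other moves are unmarked. An executed move removes from $A$ the set
$$Y=\begin{cases}\{a\}\cup\{i\in A:t(i)<1/m_a\},&\text{if marked},\\A\cap(Q\cup\{a\}),&\text{if unmarked}.\end{cases}$$
In both cases $Y\supseteq A\cap(Q\cup\{a\})$, so $A$ contains only fractional facilities. Initially $\Phi\le\alpha C_j^*$. At the end $A$ is empty, and $\Phi=d(j,S)^p$ by Lemma 8.

Let $b_a=\min\{b,d_a\}$. Executing a move at $a$ increases $\Phi$ by at most
$$\Delta=\mathbf 1_{\rm marked}\cdot u(b_a^p-b^p)+\sum_{i\in Y}x_i(b_a^p-\alpha d_i^p).$$
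The next lemma is the potential calculation of [4], adapted to our moves.

**Lemma 10.** In every state, $\langle\Delta\rangle\le0$.

*Proof.* The first term of $\Delta$ and the summand for $i=a$ are nonpositive, so dividing them by $m_a$ can only increase $\Delta$. Marked moves at $a\in A$ have base rate $m_ax_a$ and therefore contribute at most $x_a(b_a^p-\Phi)$. Their total contribution is at most $V-(1-u)\Phi$.

Let $\beta_i=\max\{b_a:w_{ai}>0\}$. Unmarked moves contribute at most $\sum_{i\in A}x_i\omega_i(\beta_i^p-\alpha d_i^p)$, where
$$\omega_i=\sum_a(y_a-x_a\mathbf 1_{a\in A})w_{ai}=u+\sum_{l\in A}x_l(1-w_{li}).$$
Since $\beta_i\le b$, the term $u$ contributes at most $u((1-u)b^p-\alpha V)$.

If $w_{li}<1$, Lemma 7(c) gives $\beta_i\le\lambda(2d_i+d_l)$. By convexity,
$$\beta_i^p-\alpha d_i^p\le(3\lambda)^p\,\frac{2d_i^p+d_l^p}{3}-\alpha d_i^p.$$
The right side is nonnegative for every pair, because $(3\lambda)^p\ge3$. We may thus replace $1-w_{li}$ by one. The pairs then contribute at most $((3\lambda)^p-\alpha)(1-u)V=(\alpha-1)(1-u)V$.

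The three bounds sum to $-(\alpha-1)uV\le0$. ∎

We next account for the changed rates. The *loss* of a move is $x(Y)b_a^p$, which is at least $\Delta$. Let $\mathcal L_j$ be the expected total loss of the ordinary moves. Each facility leaves $A$ once, so $\mathcal L_j\le(3r_j)^p$.

Give each exceptional move, whether executed or vetoed, the *charge*
$$h=L_j^p\Big(\mathbf 1_{\rm marked}+x(Y)+\sum_{i\in A\setminus\{a\}}x_iw_{ai}/m_a\Big).$$
Let $X_j$ be the expected total charge, and define
$$P_j=\alpha C_j^*+\eta\mathcal L_j+4^pX_j.$$

**Lemma 11.** For every stopping time $T$, $\mathbb E[\Phi_T]\le P_j$. Moreover, $\sum_{j\in C_1}X_j\le(2M+4)NU$.

*Proof.* We have $b\le3L_j$, $\alpha\le4^p$, and $d_i\le L_j$ for $i\in A$. Hence $|\Delta|\le4^ph$.

Compare the actual rates with the base rates in Lemma 10. Speeding up ordinary moves adds at most $\eta$ times their loss rate to the drift bound. Vetoing and accelerating exceptional moves adds at most $4^p$ times their charge rate. Integration proves the first claim.

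Fix an exceptional move and sum its charges over the clients, averaging over the marks. No fractional facility belongs to $S_0$, so the last constraint of (1) applies. The first terms sum to at most $U$. The second terms sum to at most $U+U+(M+1)U$, since $x(Y)\le\mathbf 1_{\rm marked}+x_a\mathbf 1_{a\in A}+x(Q)$. The third terms sum to at most $UD_a/m_a\le MU$. Lemma 9 completes the proof. ∎

The final lemma is the reason for the special weights on cores.

**Lemma 12.** There is a constant $\Gamma\ge1$, depending only on $p$ and $\xi$, such that $\mathcal L_j\le\Gamma P_j$ for every $j\in C_1$.

*Proof.* Constants in $O(\cdot)$ depend only on $p$ and $\xi$. Note that $C_j^*\le P_j$ and $X_j\le P_j$. If $j$ is not concentrated, then $\mathcal L_j\le(3r_j)^p=O(C_j^*)$.

Suppose $j$ is concentrated, and let $K=K_c$ be its core from Lemma 6. The symbols $I$, $\delta$, and $T_i$ refer to this core. We have $b\le4r_c$, and $d_i\ge\xi r_c/2$ for $i\notin K$. Also $A\cap K\subseteq I$. Therefore, in every state,
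$$\delta\le1-x(A\cap K),\qquad\Phi\ge(1-x(A\cap K))(\xi b/8)^p.\tag{4}$$
A live facility $a\notin I$ is either open or at distance at least $r_c/2$ from $j$. Thus
$$b_a\ge b/8\qquad(a\notin I).\tag{5}$$

*Reduction to one integral.* Let $\tau$ be the first time that $u\ge1/10$. Three parts of the loss are easy to bound.

- Moves at or after $\tau$ have total loss at most $b_\tau^p\le10\Phi_\tau$.
- Removing facilities outside $K$ contributes at most $(8/\xi)^pC_j^*$.
- Removing a facility during its own move contributes at most $C_j^*$ in total.

Before $\tau$, we have $x(A\cap K)>0.89$. Suppose a move at $a$ removes some $i\in K\setminus\{a\}$. If the move is marked or $a\in I$, the shared threshold removes all of $A\cap K$, and time $\tau$ has arrived. Otherwise $a\in T_i\setminus I$ and $i\in Q$. For each $i$, moves with these two properties have total base rate $\delta$. Ordinary moves run at no more than twice their base rate, so Lemma 11 gives
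$$\mathcal L_j\le O(P_j)+2W,\qquad W=\mathbb E\int_0^\tau\delta b^p\,dt.\tag{6}$$

*Two kinds of states.* Call a constrained facility $i$ *wide* if $y(T_i\setminus I)\ge1/4$, and *narrow* otherwise. We claim that, before $\tau$, there is always a set $G\subseteq A\cap K$ with $x(G)\ge1/4$ such that either

1. all members of $G$ have the same set $T_i$, or
2. all members of $G$ are wide.

If $A\cap K$ has no narrow member, take the heavier of its unconstrained part and its wide part.

Otherwise, let $s^*$ be the first client among the $s(i)$ with $i\in A\cap K$ narrow, and put $T^*=B(s^*,r_{s^*})$. Then $y(T^*\cap I)>3/4$, so $y(I\setminus T^*)<1/4$ and $x(A\cap K\cap T^*)>0.64$. For every $i$ in this intersection, $s(i)$ is $s^*$ or an earlier client, so $i$ is constrained. By the choice of $s^*$, either $T_i=T^*$ or $i$ is wide. One of these two classes has mass at least $1/4$, proving the claim.

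Fix a choice of $G$ and of its kind in each state, and split $W=W_1+W_2$ accordingly.

*States of the first kind.* The members of $G$ share their weights and their threshold. The moves at facilities outside $I$ that would close all of $G$ therefore have base rate $\delta$. An ordinary such move causes time $\tau$, with $\Phi_\tau\ge(b/8)^p/4$ by (5). An exceptional one has charge at least $L_j^p/4\ge(b/3)^p/4$. Every move occurs at no less than its base rate, so
$$W_1\le4\cdot8^p\,(\mathbb E[\Phi_\tau]+X_j)=O(P_j).$$

*States of the second kind.* For each $i\in G$, let every move at $a\in T_i\setminus I$ pay $x_iw_{ai}b^p/m_a$, whatever its thresholds. Under the base rates, payments accumulate at rate $x(G)\delta b^p\ge\delta b^p/4$. Thus $W_2$ is at most four times the expected total payment.

An exceptional move pays at most $3^ph$ altogether. Now consider an ordinary move that pays for $i$. By Lemma 7(b), it serves every waiting client whose ball contains $i$, so $i$ is never constrained again. Hence at most one ordinary move pays for $i$. Let $\tau_i$ be its time, or the end of the process if there is none.

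Since $i$ is wide just before this move, $w_{ai}\le4\delta$. The quantity $1-x(A\cap K)$ never decreases. By (4) and (5), the payment is therefore at most $4(64/\xi)^px_i\Phi_{\tau_i}$. Applying Lemma 11 to each $\tau_i$ and using $\sum_i x_i=1$, we obtain
$$W_2\le4\big(3^pX_j+4(64/\xi)^pP_j\big)=O(P_j).$$
Substitution in (6) proves the lemma. ∎

### 3.5 Proof of Theorem 3

The constant $\Gamma$ does not depend on $\eta$, and neither $M$ nor $N$ depends on $\kappa$. Taking $\Gamma$ to be an integer, we may set, in this order,
$$\eta=\xi/\Gamma,\qquad\kappa=\frac{\xi}{4^p(2M+4)N}.$$
Lemmas 11 and 12 give, for every $j\in C_1$,
$$\mathbb E[d(j,S)^p]\le P_j\le\frac{\alpha C_j^*+4^pX_j}{1-\xi}.$$
Take the tuple promised by Lemma 5. Since $S_0\subseteq S$, summing over the clients yields
$$\mathbb E[\operatorname{cost}(S)]\le\frac{\alpha\lambda^p+\xi}{1-\xi}\,\mathrm{OPT}.$$
By Lemma 9, conditioning on $|S|\le k$ increases this bound by a factor of at most $1/(1-2\xi)$. For sufficiently small $\xi$, the conditional expectation is at most $((3^p+1)/2+\varepsilon/2)\,\mathrm{OPT}$.

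By Markov's inequality and Lemma 8, one run gives the required approximation with probability at least a positive constant. This remains true if runs are abandoned after a sufficiently large polynomial number of steps. Repeat the rounding for every listed tuple whose LP is feasible, and return the cheapest outcome with at most $k$ facilities. Polynomially many repetitions make the failure probability exponentially small.

If no run produces such an outcome, use the usual greedy solution. Scan the clients by nondecreasing $R_j$, select each ball $B(j,R_j)$ that is disjoint from those already selected, and open one facility in each. Feasibility implies that at most $k$ balls are selected. Every client's ball meets a selected ball of no larger radius, so the client is served within $3R_j$. The cardinality and radius bounds therefore always hold. ∎

## 4 Conclusion

A hard bound of $k$ facilities and radius factor three can be met together with cost factor $2+\varepsilon$ for $k$-median and $5+\varepsilon$ for $k$-means. For $k$-median with specified candidate facilities, the best cost factor at this radius now lies between the hardness bound $1+2/e$ and $2$. Its exact value remains open. The enumeration in Lemma 5 gives a polynomial whose degree depends on $p$ and $\varepsilon$, so a faster or deterministic algorithm with the same guarantee would also be of interest.
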